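# Structured Image Deblurring Reduces to Denoising under Wide Random Blurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting Bayes risk of non-blind deblurring when the blur is random and much wider than a patch. The image may be any weakly mixing stationary field with a power spectrum. We show that deblurring is then equivalent to denoising in colored Gaussian noise. For all but countably many noise levels, the posterior of a patch has the same limiting law in the two problems, and continuous losses on overlapping patches have the same Bayes risk. The equivalent noise is found by minimizing an energy made of a prior term and a fitting term. At every noise level, the minimum of this energy is the mutual information per pixel. Finally, we show that weak mixing cannot be relaxed to ergodicity.

## 1 Introduction

Much of image restoration rests on the belief that a good model for denoising patches is also a good model for harder inverse problems. In non-blind deblurring one observes
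$$y=Bx+\sigma z, \tag{1}$$
where $x$ is the sharp image, $B$ is a known convolution and $z$ is white Gaussian noise. Many solvers alternate between a linear step that involves only $B$ and a local denoising step that involves only the prior [1, 2, 3].

Eboli et al. [1] gave a statistical analysis of such a method, based on localized structured prediction [4]. Their bound assumes *between-locality*: a sharp patch is independent of the degraded image, given the degraded patch. Blur works against this assumption, since it moves information out of the patch. Their experiments, for instance, use $8\times8$ patches with $17\times17$ and $19\times19$ kernels. They quantify the benefit of knowing $B$ by a constant that they evaluate for several tasks, but not for deblurring.

This leaves two questions open. What remains of locality when the blur is much wider than the patch? And how exactly do the prior and the operator combine to determine the best possible error?

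In this work we answer both questions for random blurs. Our contributions are:

- An exact formula for the mutual information per pixel, at every noise level and for every weakly mixing prior with a power spectrum. It also covers variable-density Fourier sampling.
- A replacement for between-locality. The posterior of a patch converges in law to its posterior in an explicit denoising problem. This gives the Bayes risk for the patch losses of [1].
- A monotone iteration that brackets the equivalent noise spectrum using only denoising errors.
- An ergodic prior for which the formula fails.

**Related work.** The closest results fall into three groups.

*Patch-based methods* combine a local prior with the formation model [1, 2]. Optimal patch denoising was studied numerically in [5], and closed forms for optimal local estimators appear in [6]. These works do not identify the risk of the unrestricted optimal deblurring estimator.

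*Exact asymptotics* are known for independent pixels and Gaussian matrices [7, 8]. For rotationally invariant matrices, Li et al. [9] proved the replica formula under a high-temperature condition. Tulino et al. [10] derived it heuristically for Haar matrices and conjectured it for the sampled Fourier transform, again with independent pixels. Dudeja et al. [11] proved universality for convex estimators and structured matrices with random column signs. In all these settings the equivalent noise is white. A convolution shares its eigenvectors with the covariance of the image, so the scalar formulas fail for correlated priors, and the order parameter becomes a function of frequency.

*Message passing methods* [12, 13, 14] alternate linear and denoising steps. For variable-density Fourier sampling, Millard et al. [15] observed empirically that the effective noise is Gaussian and colored. Our results concern the posterior itself, including regimes where these iterations have several fixed points.

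## 2 Proposed framework

Let $x=(x_v)_{v\in\mathbb Z^d}$ be a real stationary field, centered and scaled so that $\mathbb E x_0^2\le1$. Images correspond to $d=2$. The sharp image is the restriction of $x$ to $\Lambda=\Lambda_n=\{0,\dots,n-1\}^d$, which has $N=n^d$ pixels. The operator $B$ is a real circular convolution on $\Lambda$. It is random, independent of $(x,z)$, and known to the estimator.

As in [1], errors are summed over overlapping patches. For a finite patch shape $P$ and a loss $\ell$, the Bayes risk is
$$\mathcal E_n=\min_{\hat x}\ \mathbb E\,\frac1N\sum_{v:\,v+P\subset\Lambda}\ell\big(\hat x(y,B)_{v+P},\,x_{v+P}\big). \tag{2}$$

### 2.1 Describing the blur by its gains

Let $\Omega=[-\pi,\pi)^d$ be the frequency torus, with Lebesgue measure normalized to one. Let $\Omega_n$ be the grid of $N$ discrete frequencies, and write $\operatorname{avg}$ for the average over it. The *gain* at frequency $\omega$ is
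$$S_n(\omega)=|\hat B(\omega)|^2/\sigma^2 .$$
An orthogonal transformation of $y$ removes the phase of $\hat B$. Thus (1) is equivalent to observing $\sqrt{S_n}\,x+z$, where a function of frequency acts as a filter.

A wide kernel has a rapidly varying gain. We describe it by the law $\mu_\omega$ of the gain near $\omega$, and we write $\bar r(\omega)$ for the mean of $\mu_\omega$.

### 2.2 Construction of the equivalent denoising problem

A *profile* is a bounded, even, measurable function $r:\Omega\to[0,\infty)$. It defines the observation $y^r=\sqrt r\,x+z$ on $\mathbb Z^d$, that is, denoising in Gaussian noise of spectrum $1/r$. Let
$$\mathcal I(r)=\lim_{n\to\infty}\frac1N I(x;y^r_\Lambda)$$
be its information per pixel, and let $e_r$ be the spectral density of the error $x-\mathbb E[x\mid y^r]$. Both are shown to exist in Appendix A.1. Let $\mathcal E^{\rm den}_L(r)$ be the Bayes risk (2) for estimating $x$ on $\Lambda_L$ from $y^r$ on $\Lambda_L$.

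For a law $\mu$ on $[0,\infty)$ with finite mean, and for $r>0$, define
$$c(\mu,r)=\frac12\max_{0\le\theta\le1}\ \mathbb E_{S\sim\mu}\log\Big(1-\theta+\theta\,\frac Sr\Big). \tag{3}$$
We extend it to $r=0$ by monotonicity. The same expression appears in bandit theory [16]. Our energy is
$$G(r)=\mathcal I(r)+\int_\Omega c\big(\mu_\omega,r(\omega)\big)\,d\omega . \tag{4}$$
The first term depends only on the prior and the second only on the blur. Since $\mathcal I$ is nondecreasing and $c(\mu_\omega,r)=0$ for $r\ge\bar r(\omega)$, it suffices to minimize over $r\le\bar r$.

## 3 Statistical Guarantees

We first compute the information carried by the blurry image, and then identify the posterior of a patch. We make two assumptions. Below, $W_1$ is the Wasserstein distance.

**Assumption on the image distribution.** The field $x$ has a spectral density $f$ and is weakly mixing. That is, for all bounded measurable $\varphi$ and $\psi$,
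$$\frac1N\sum_{v\in\Lambda}\big|\operatorname{Cov}\big(\varphi(x),\psi(x_{v+\cdot})\big)\big|\to0 .$$

This holds for every mixing field with square-summable covariances, and for every square-integrable stationary function of an i.i.d. field. No Markov property, log-concavity or mixing rate is required.

**Assumption on the blur.** The map $\omega\mapsto\mu_\omega$ is even and continuous for $W_1$. The grid $\Omega_n$ is partitioned into *bands* of the form $b=E\cup(-E)$, where the largest diameter of the sets $E$ tends to zero. There are independent nonnegative variables $S_b$ such that, with $b(\omega)$ the band containing $\omega$,
$$\operatorname{avg}\mathbb E\,|S_n(\omega)-S_{b(\omega)}|\to0,\qquad \operatorname{avg}W_1\big(\operatorname{law}S_n(\omega),\mu_\omega\big)\to0 .$$

Three examples are:

- A kernel with i.i.d. $\mathcal N(0,1/N)$ entries, convolved with a fixed finite filter. Here $\mu_\omega$ is exponential.
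- A transfer function that is constant on $k^d$ equal cubes, with i.i.d. square-integrable values up to symmetry. The kernel has width of order $k$, and $k$ may grow arbitrarily slowly with $n$.
- Fourier sampling with a continuous even density $\alpha$. Here $\mu_\omega=(1-\alpha(\omega))\delta_0+\alpha(\omega)\delta_{1/\sigma^2}$.

**Theorem 3.1 (Information formula).** *Under the two assumptions, for every $\sigma>0$, the energy $G$ has a minimizer and*
$$\lim_{n\to\infty}\frac1N I(x;y\mid B)=\min_r G(r). \tag{5}$$

**Theorem 3.2 (Equivalence with denoising).** *Assume in addition that, for almost every $\omega$, the law $\mu_\omega$ is not a point mass and has no atom at zero. Then the following hold for all $\sigma$ outside a countable set.*

*(i) The energy $G$ has a unique minimizer $r^\star\le\bar r$, and $r^\star>0$ almost everywhere.*

*(ii) Let $W\subset\mathbb Z^d$ be finite and let $v$ be an independent uniform point of $\Lambda$. The conditional law of $x_{v+W}$ given $(y,B,v)$ converges in distribution, as a random probability measure, to the conditional law of $x_W$ given $y^{r^\star}$.*

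*(iii) If pixels and estimates take values in a compact interval and $\ell$ is continuous, then*
$$\lim_{n\to\infty}\mathcal E_n=\lim_{L\to\infty}\mathcal E_L^{\rm den}(r^\star).$$

Part (iii) covers both the squared and the Euclidean patch losses of [1]. The proofs are in Appendices A and B.

The upper bound in (5) follows by replacing the bands one at a time. For the lower bound, submodularity allows us to make neighboring gains equal, which reduces the question to filters on the infinite lattice. There the Bayes denoiser can be approximated by a patch-based one, whose Taylor expansion bounds the loss caused by *lowering* the gain on a small set of frequencies. We then reveal the gains from the smallest to the largest, so that only such downward moves occur.

**Effect of locality.** Between-locality may fail badly for the blurry image. By Theorem 3.2, however, the patch posteriors have the limiting law of a fixed denoising problem. By martingale convergence, that problem is local to any prescribed accuracy. The window it needs depends on the prior and on $\mu$, but not on the width of the kernel.

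**Effect of the fitting term.** The blur matters only through the laws $\mu_\omega$. The next section shows that $r^\star(\omega)$ lies between the harmonic and the arithmetic mean of $\mu_\omega$. The first is the precision left by inverse filtering. The second is the precision one would have if the gain did not fluctuate. The prior determines where $r^\star$ falls between them.

## 4 Algorithm

We now describe how to bracket $r^\star$. Given a profile $r$, define a new profile $\Psi(r)$ in two steps:
$$K(\omega)=\frac1{e_r(\omega)}-r(\omega)\qquad\text{(denoising step)},$$
$$\Psi(r)(\omega)=\Big(\mathbb E_{S\sim\mu_\omega}\frac1{K(\omega)+S}\Big)^{-1}-K(\omega)\qquad\text{(fitting step)}.$$
We set $\Psi(r)=\bar r$ where $K=\infty$. The two steps mirror the half-quadratic splitting of [1]. They are a frequency-wise form of the recursion in [12, 13, 14].

**Proposition 4.1.** *In the setting of Theorem 3.2, the iterates $\Psi^k(0)$ increase, the iterates $\Psi^k(\bar r)$ decrease, and $\Psi^k(0)\le r^\star\le\Psi^k(\bar r)$ for all $k$.*

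*Proof.* By Lemma A.1(a), $K$ is positive and nondecreasing in $r$. The derivative of the fitting step with respect to $K$ is
$$\frac{\mathbb E(K+S)^{-2}}{(\mathbb E(K+S)^{-1})^2}-1\ge0 .$$
Its limits at $K=0$ and $K=\infty$ are the harmonic and arithmetic means. Hence $\Psi$ is monotone, with values between $0$ and $\bar r$. Appendix B.1 shows that $\Psi(r^\star)=r^\star$. ∎

When the two limits differ, the energy (4) selects the correct fixed point.

## 5 Examples

**Gaussian images.** Here $e_r=f/(1+rf)$, so $K=1/f$ and the iteration stops after one step. Formula (5) gives the classical value $\frac12\int\mathbb E\log(1+Sf)$. Even when $\mu_\omega$ is a fixed nondegenerate law, $r^\star$ is constant only if $f$ is. Colored noise is therefore necessary.

**Independent pixels.** Let $i(s)$ be the information of one pixel at signal-to-noise ratio $s$. Raise the profile from $0$ to $r$ through the profiles $\min(r,s)$. Lemma A.1 gives $e_{\min(r,s)}\ge e_s=2i'(s)$, and hence $\mathcal I(r)\ge\int i(r(\omega))\,d\omega$. For constant $\mu$, formula (5) thus reduces to the scalar problem $\min_s\{i(s)+c(\mu,s)\}$. This is the real-valued form of the prediction in [10].

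**An ergodic counterexample.** Let $d=1$ and let $n$ be even. Choose a parity at random. Put independent standard Gaussians on the pixels of that parity, and zeros on the others. This field is ergodic and has spectral density $1/2$.

Let the gains be independent up to symmetry, equal to $0$ or $s$ with equal probability. The parity carries only one bit, so a Gaussian computation gives
$$\mathcal I(r)=\frac14\int\log\Big(1+\frac{r(\omega)+r(\omega+\pi)}2\Big)\,d\omega .$$
The same computation shows that the left side of (5) is
$$\tfrac14\,\mathbb E\log\big(1+\tfrac{S+S'}2\big)=\tfrac3{16}\log s+O(1),$$
where $S$ and $S'$ are independent gains. Taking $\theta=1/2$ in (3) gives $c(\mu,r)\ge\frac14\log\frac s{4r}$. Hence $G(r)\ge\frac14\log(s/8)$ for every $r$, and (5) fails for large $s$.

## 6 Conclusion

We have shown that a wide random blur acts on the patches of a weakly mixing image as colored Gaussian noise does, and we have identified the color. The equivalence holds in law and comes without a rate. We have not shown that an efficient algorithm attains the Bayes risk, and we do not cover deterministic kernels such as defocus. These are natural next questions.

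## 7 Broader impact

This work is theoretical. Exact limits can guide the design of imaging systems. They also indicate how much can be recovered from images that were blurred to protect privacy.

---

## Organization of the Appendix

**A. Theoretical Analysis of the Information.** Proof of Theorem 3.1.

- A.1 Properties of the prior term
- A.2 Properties of the fitting term
- A.3 Reduction and upper bound
- A.4 Lowering the gain on few frequencies
- A.5 Lower bound

**B. Theoretical Analysis of the Posterior.** Proof of Theorem 3.2.

- B.1 Characterization of the optimum
- B.2 From posterior means to posterior laws
- B.3 Convergence of the patch posterior
- B.4 Convergence of the risk

## A Theoretical Analysis of the Information

**Auxiliary observations.** For use in Appendix B, we prove Theorem 3.1 with side information. Fix a finite set $W$, a Lipschitz function $\gamma:\mathbb R^W\to[\frac18,\frac78]$ and an intensity $\varepsilon\ge0$. At each site $v$ we observe an independent Poisson($\varepsilon$) number of bits. Given $x$, these bits are independent and equal to one with probability $\gamma(x_{v+W})$. Call this field $w$.

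From now on $\mathcal I(r)=\lim N^{-1}I(x;y^r_\Lambda,w_\Lambda)$, and $e_r$ is the error spectrum given $(y^r,w)$. For an even function $S\ge0$ on $\Omega_n$, set
$$\mathcal I_n(S)=N^{-1}I(x;\sqrt S\,x_\Lambda+z,\ w_\Lambda).$$
We prove that $\mathbb E\,\mathcal I_n(S_n)\to\Phi:=\min G$. Theorem 3.1 is the case $\varepsilon=0$.

All frequency sets below are symmetric. A functional $F$ is *submodular* if $F(r\vee r')+F(r\wedge r')\le F(r)+F(r')$.

### A.1 Properties of the prior term

We use the I-MMSE identity [17]. For a square-integrable vector $u$ and side information $O$, both independent of $z$,
$$\frac{d}{ds}I(u;\sqrt s\,u+z\mid O)=\frac12\,\mathbb E\big\|u-\mathbb E[u\mid\sqrt s\,u+z,O]\big\|^2 .$$
Thus the derivative of $N\mathcal I_n$ with respect to the gain at $\pm\omega$ is half the error at these frequencies. This error decreases when any gain increases. It is at most $1/S(\omega)$ per frequency, and at most $N$ in total. Hence $\mathcal I_n$ is nondecreasing and submodular.

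Adding a constant $\delta$ to both gains gives $\mathcal I_n(S)\le\mathcal I_n(S')+\frac\delta2+\frac1{2\delta}\operatorname{avg}|S-S'|$. Therefore
$$|\mathcal I_n(S)-\mathcal I_n(S')|\le(\operatorname{avg}|S-S'|)^{1/2}. \tag{6}$$

On the infinite lattice, observations at different sites are independent given $x$. So the limit defining $\mathcal I$ exists by subadditivity.

Filters commute with conditional expectation. The Bayes estimator is therefore optimal on every set of frequencies: its error has the smallest spectral measure among stationary estimators. Comparing with the zero estimator shows that $e_r$ exists and that $e_r\le f$.

**Lemma A.1.** *Let $T,T',h$ be profiles.*

*(a) $e_{T+h}\le e_T/(1+he_T)$. In particular, $e_T\le f/(1+Tf)$.*

*(b) $\mathcal I(T+h)-\mathcal I(T)=\frac12\int_0^1\int_\Omega h\,e_{T+\tau h}\,d\omega\,d\tau$.*

*(c) $\mathcal I$ is submodular and $|\mathcal I(T)-\mathcal I(T')|\le\|T-T'\|_1^{1/2}$. On profiles bounded below by $m>0$, it is $\frac1{2m}$-Lipschitz in $L^1$.*

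*(d) If $T$ is continuous, or is a step function on finitely many cubes, then $\mathcal I_n(T)\to\mathcal I(T)$.*

*Proof.* (a) A rotation at each frequency turns the pair $(y^T,y^h)$, with independent noises, into $y^{T+h}$ and pure noise. Subtract $\sqrt h\,\mathbb E[x\mid y^T,w]$ from $y^h$, and estimate the remaining error with a Wiener filter. The resulting error spectrum is $e_T/(1+he_T)$.

We next show that, with independent noises,
$$\lim_{n\to\infty}N^{-1}I(x;y^T_\Lambda,y^h_\Lambda,w_\Lambda)=\mathcal I(T+h). \tag{7}$$
For a vector $u$ that is a function of $x$, put $\Gamma(u)=I(x;u+z\mid w_\Lambda)$. Split the noise into parts of variance $1-\eta$ and $\eta$, and reveal $u'$ and $u-u'$ separately, each with its part. By concavity in the signal-to-noise ratio,
$$\Gamma(u)\le\frac{\Gamma(u')}{1-\eta}+\frac{\mathbb E\|u-u'\|^2}{2\eta}.$$
Optimizing over $\eta$ gives
$$\big|\sqrt{\Gamma(u)}-\sqrt{\Gamma(u')}\big|\le(\mathbb E\|u-u'\|^2/2)^{1/2}. \tag{8}$$

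Let $\psi_1,\psi_2$ be real even trigonometric polynomials. Ordinary and circular filtering by them agree outside $o(N)$ sites. By (8), the information per pixel in $(\psi_1x+z)_\Lambda$, $(\psi_2x+z')_\Lambda$ and $w_\Lambda$ is $\mathcal I_n(\psi_1^2+\psi_2^2)+o(1)$.

Taking $\psi_2=0$ and approximating $\sqrt T$ uniformly proves (d) for continuous $T$. This in turn proves (7) for polynomial filters. Approximation in $L^2(f\,d\omega)$, together with (8), gives (7) in general.

(b) Put $u=\sqrt h\,x$. By I-MMSE, $I(x;y^h_\Lambda\mid y^T_\Lambda,w_\Lambda)$ lies between half the errors on $u_\Lambda$ with and without the observation $y^h_\Lambda$. By (7), stationarity and martingale convergence,
$$\tfrac12\textstyle\int h\,e_{T+h}\le\mathcal I(T+h)-\mathcal I(T)\le\tfrac12\int h\,e_T .$$
Subdividing $h$ gives Riemann sums of a monotone function, which proves (b).

Part (c) follows from (a) and (b), exactly as for $\mathcal I_n$. Part (d) for step functions follows by continuous approximation, using (6) and (c). ∎

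We also need a special case of Lorentz's inequality [18].

**Lemma A.2 (Merging).** *If $F$ is submodular and $Z_1,\dots,Z_k$ are i.i.d. with finitely many values, then $\mathbb EF(Z_1,\dots,Z_k)\ge\mathbb EF(Z_1,\dots,Z_1)$.*

*Proof.* For $k=2$, average the inequality $F(a,b)+F(b,a)\ge F(a,a)+F(b,b)$. Identifying two arguments preserves submodularity, so the general case follows by induction. ∎

### A.2 Properties of the fitting term

Let $\theta(r)$ be the largest maximizer in (3). If $\mu$ is not a point mass, the objective is strictly concave, so the maximizer is unique and continuous in $r$. A maximizer in $(0,1)$ satisfies
$$\mathbb E\,(1-\theta+\theta S/r)^{-1}=1 . \tag{9}$$

The objective in (3) is convex in $\log r$. At a maximizer, its derivative in $\log r$ is $-\theta$. This follows from (9), and is immediate for $\theta\in\{0,1\}$. By Danskin's theorem on derivatives of maxima, $c$ is convex in $\log r$, the function $\theta$ is nonincreasing, and the left derivative of $c$ is
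$$\partial_r^-c(\mu,r)=-\frac{\theta(r)}{2r}. \tag{10}$$
The derivative is two-sided when $\mu$ is not a point mass.

**Raising a profile.** If $S\ge a\ge r$ almost surely, then $c(\mu,r)=\frac12\mathbb E\log(S/r)$. Replacing a profile $r$ by $r\vee a$ then lowers the fitting term by $\frac12\int\log_+(a/r)$. By Lemma A.1, it raises $\mathcal I$ by at most the same amount. So this replacement never increases the energy.

**Continuity in $\mu$.** We can write $c(\mu,r)=\frac12\sup_{K>0}\mathbb E\log\frac{K+S}{K+r}$. This gives $c(\mu',r+\delta)\le c(\mu,r)+W_1(\mu,\mu')/(2\delta)$. Since $\mathcal I(r+\delta)\le\mathcal I(r)+\delta/2$, we obtain
$$|\Phi(\mu)-\Phi(\mu')|\le\sup_\omega W_1(\mu_\omega,\mu'_\omega)^{1/2}. \tag{11}$$

**Existence of minimizers.** Choose $r_i\le\bar r$ with $G(r_i)\le\inf G+2^{-i}$. Submodularity gives $G(r\vee r')\le G(r)+G(r')-\inf G$. By Lemma A.1(c) and Fatou's lemma, $G$ is lower semicontinuous under bounded a.e. convergence. Hence $G(\sup_{i\ge j}r_i)\le\inf G+2^{1-j}$, and $\limsup_i r_i$ is a minimizer. The same argument applies to the functionals $G_\lambda$ in A.5.

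### A.3 Reduction and upper bound

Split $\Omega$ into $2^{kd}$ equal cubes and join each cube with its mirror image. We call these unions the *cells* of level $k$. We call $\mu$ *simple* if
$$\mu_\omega=\frac1J\sum_{j=1}^J\delta_{a_j(\omega)},\qquad 0<m\le a_1\le\dots\le a_J\le M,$$
where the $a_j$ are constant on the cells of some level $k_0$.

Any admissible $\mu$ is uniformly $W_1$-close to a simple $\mu'$. Pick a frequency $\omega_b$ in each band. Couple $S_b$ optimally with a variable of law $\mu'_{\omega_b}$, independently across bands. By (6) and (11), we may assume for the rest of Appendix A that $\mu$ is simple, that $S_n=S_b$ on each band $b$, and that $S_b\sim\mu_{\omega_b}$.

By A.2, we may also restrict profiles to $[m,M]$. For fixed $k$, all but $o(N)$ frequencies lie in the same level-$k$ cell as the representative $\omega_b$ of their band.

**Upper bound.** Fix a step profile $r$ with values in $[m,M]$. Start from the gains $r_b=r(\omega_b)$ and replace them by $S_b$, one band at a time.

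With the other gains fixed, let $\bar e(s)$ be the error per frequency on the band $b$ when its gain is $s$. The linear estimate used for Lemma A.1(a) gives $\bar e(s+h)\le\bar e(s)/(1+h\bar e(s))$, a form of the single-crossing property [19]. Hence $\bar e(s)$ is at most
$$\frac{\bar e(r_b)}{1+(s-r_b)\bar e(r_b)}$$
for $s\ge r_b$, and at least this quantity for $m\le s\le r_b$. Integrating from $r_b$ to $S_b$, we see that the replacement increases $N\mathcal I_n$ by at most
$$\frac{|b|}2\log\Big(1-\theta+\theta\,\frac{S_b}{r_b}\Big),\qquad\theta=r_b\,\bar e(r_b)\in[0,1].$$
Since $\theta$ is independent of $S_b$, the expectation is at most $|b|\,c(\mu_{\omega_b},r_b)$. Summing over bands and using Lemma A.1(d) gives $\limsup\mathbb E\,\mathcal I_n(S_n)\le G(r)$. Step profiles are dense in $L^1$, so
$$\limsup_{n\to\infty}\mathbb E\,\mathcal I_n(S_n)\le\Phi .$$

### A.4 Lowering the gain on few frequencies

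The next lemma is an approximate converse to Lemma A.1(a). It is the only place where weak mixing is used. The estimator in its proof is a version of the extrinsic estimate of [12, 13, 14].

**Lemma A.3.** *Let $T$ be a profile with values in $[m,M]$, let $e=e_T$, and let $\delta>0$. There are a function $g\ge0$ with $\int g\le\delta$, a finite symmetric measure $\nu$ without atoms, and a constant $C$ with the following property. For every profile $h\le T-m$,*
$$e_{T-h}\le\frac e{1-he}+g+\nu*h+g_h\quad\text{a.e.},$$
*where $g_h\ge0$ and $\int g_h\le C\|h\|_1^2$.*

*Proof.* For a stationary field $u$, let $[u]$ be the density of the absolutely continuous part of its spectral measure. The map $u\mapsto[u]^{1/2}$ satisfies the triangle inequality almost everywhere.

Write the observation at profile $T$ as $y=x+\xi$, where $\xi$ is Gaussian with spectrum $1/T$. Let $\hat x=\mathbb E[x\mid y,w]$. The observation at profile $T-h$ is $y'=y+\xi'$. Here $\xi'$ is an independent Gaussian field with spectrum
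$$\frac h{T(T-h)}\le\min\Big(\frac h{m^2},\frac1m\Big).$$

*A patch-based denoiser.* Given $\eta>0$, choose a bounded function $\varphi(y,w)$ with $\mathbb E(\varphi-\hat x_0)^2\le\eta$. We can take it to depend on finitely many coordinates $y_u$, with bounded first and second derivatives in them. Let $F(y)$ be the field of its translates. By Taylor's formula,
$$F(y')_v=F(y)_v+\sum_u(\alpha_u+\zeta^u_v)\,\xi'_{v+u}+R_v,\qquad\mathbb ER_0^2\le C\|h\|_1^2 .$$
Here $\alpha_u=\mathbb E\,\partial_u\varphi$, and $\zeta^u$ is the field of translates of $\partial_u\varphi-\alpha_u$.

The field $\zeta^u$ is centered and is a stationary function of $x$ and an independent i.i.d. field. This joint system is weakly mixing, so the spectral measure $\nu_u$ of $\zeta^u$ has no atoms. Since $\xi'$ is independent of $\zeta^u$, the field $\zeta^u_v\xi'_{v+u}$ has spectral density at most $\nu_u*h/m^2$.

*The linear response.* Let $\alpha$ be the filter with coefficients $\alpha_u$. By Gaussian integration by parts, the orthogonal projection of $F(y)$ on the closed linear span of $\xi$ is $\alpha\xi$. The Bayes error is orthogonal to functions of $(y,w)$, so
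$$\mathbb E[\hat x_0\xi_v]=\mathbb E[(\hat x_0-x_0)(y_v-x_v)]=\mathbb E[(\hat x_0-x_0)(\hat x_v-x_v)] .$$
Thus the cross-spectrum of $\hat x-x$ and $\xi$ is $e$, and the projection of $\hat x$ is $Te\,\xi$. Projections are contractions, so $\int|\alpha-Te|^2\le M\eta$.

It follows that $F(y')=\hat x+Te\,\xi'+R'$, where
$$[R']\le4[F(y)-\hat x]+\frac4m|\alpha-Te|^2+C\sum_u\nu_u*h+4[R]. \tag{12}$$
The first two terms do not depend on $h$, and their integral is at most $4(1+M/m)\eta$.

*The estimator.* Since $e\le1/T$, we have $1-he\ge m/M$. Estimate $x$ by $(1-he)^{-1}\big(F(y')-he\,y'\big)$. The error is
$$(1-he)^{-1}\big((\hat x-x)-he\,\xi+(T-h)e\,\xi'+R'\big).$$
The sum of the first three terms in the parentheses has spectrum
$$e-2he^2+\frac{h^2e^2}T+\frac{(T-h)he^2}T=e(1-he).$$
Therefore, for every $\tau>0$,
$$e_{T-h}\le(1+\tau)\frac e{1-he}+(1+\tau^{-1})\frac{M^2}{m^2}[R'].$$
We have $e/(1-he)\le1/m$. Take $\tau=m\delta/2$, then take $\eta$ small, and apply (12). ∎

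### A.5 Lower bound

We reveal the gains in increasing order, as in the Azéma–Yor embedding [20]. We do so on successively finer scales, as in the differential schemes of homogenization theory [21].

**States.** Put $Q(\omega,u)=a_j(\omega)$ for $(j-1)/J\le u<j/J$, and let $t_*=1-1/J$. For $0\le t\le t_*$, let $\mu^t_\omega$ be the law of $Q(\omega,u)$ when $u$ is uniform on $[t,1)$. Write $c_t(r)$ for the function $\omega\mapsto c(\mu^t_\omega,r(\omega))$.

A *state* is a triple $(t,D,s)$. Here $D$ is a measurable set of frequencies whose gains have been revealed, and the even function $s:D\to[m,M]$ gives these gains. For an even function $r:D^c\to[m,M]$, let $s\oplus r$ be the combined profile. We attach two values to a state.

The first value is variational. Fix $\lambda_0\in(0,1)$ and set
$$G_\lambda(r)=\mathcal I(s\oplus r)+\int_{D^c}\big(c_t(r)-\lambda r\big),\qquad U_\lambda=\min_rG_\lambda(r),\qquad\bar U=\frac1{\lambda_0}\int_0^{\lambda_0}U_\lambda\,d\lambda .$$

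The second value is the information with random gains. For $k\ge k_0$, let $S^{k,t}$ be constant on each level-$k$ cell, with independent values of law $\mu^t_\omega$. Set
$$H=\lim_{k\to\infty}\mathbb E\,\mathcal I(s\oplus S^{k,t}).$$
The limit exists because the sequence is bounded and, by Lemma A.2, nondecreasing.

A state $(t',D',s')$ *extends* $(t,D,s)$ if $t'\ge t$, $D'\supset D$ and $s'=s$ on $D$. We mark its values with a prime. The laws $\mu^t$ are Lipschitz in $t$ for total variation. Together with Lemma A.1(c), this gives, for $|\lambda|\le1$,
$$|U'_\lambda-U_\lambda|+|H'-H|\le C\big(t'-t+|D'\setminus D|\big). \tag{13}$$
The same bound holds for $|G'_\lambda(r)-G_\lambda(r)|$.

**One step.** Fix a state with $t<t_*$, and let $a=Q(\cdot,t)$ be the smallest remaining gain. Let $t'=t+p(1-t)$, where $p>0$ is small enough that $t'$ does not pass the next multiple of $1/J$. Then
$$\mu^t=p\,\delta_a+(1-p)\,\mu^{t'}. \tag{14}$$
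Choose levels $k(p)\ge k_0$ that tend to infinity as $p\to0$. Mark each cell of level $k(p)$ independently with probability $p$. Let $A$ be the part of $D^c$ in the marked cells. The new, random, state is $(t',D\cup A,s\oplus a)$.

We have
$$\mathbb EH'\le H. \tag{15}$$
Indeed, by (14), one can generate $S^{k,t}$ by drawing $S^{k,t'}$ and then lowering each level-$k$ cell to $a$ independently with probability $p$. Given the first draw, $\mathcal I$ is submodular in the lowering decisions. By Lemma A.2, merging these decisions within each cell of level $k(p)$ cannot increase the expectation. Letting $k\to\infty$ gives (15).

**Lemma A.4.** *There is a constant $C_0>0$, depending only on $m$ and $M$, such that for every state with $t<t_*$,*
$$\liminf_{p\to0}\frac{\mathbb E\bar U'-\bar U}p\ge-C_0\lambda_0 .$$

*Proof.* Put $Z=p+|A|$. Then $\mathbb EZ\le2p$. Since the cells shrink, we also have $\mathbb EZ^2=o(p)$.

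The function $\lambda\mapsto U_\lambda$ is concave on $\mathbb R$. By (13) and Fatou's lemma, it suffices to prove the bound for $U_\lambda$ at each point $\lambda\in(0,\lambda_0)$ where this function is differentiable. Fix such a $\lambda$, and fix $\eta\in(0,\lambda)$.

Let $\theta(r)$ refer to the law $\mu_\omega^t$, and define
$$\kappa(r)=-\log\big(1-\theta(r)+\theta(r)\,a/r\big).$$
This function is continuous in $r\in[m,M]$. This is clear if $\mu^t_\omega$ is not a point mass. Otherwise $\mu^t_\omega=\delta_a$ and $\kappa(r)=\min(0,\log(r/a))$. Only finitely many laws $\mu_\omega^t$ occur, so the continuity is uniform in $\omega$.

*Step 1: a fixed reference profile.* Let $\rho$ minimize $G_{\lambda-\eta}$. By the raising argument of A.2, we may assume that $\rho\ge a$. Put $T=s\oplus\rho$.

Lower $\rho$ by a small amount $\tau$ on a set $E$ where $\rho-a$ is bounded away from zero. By Lemma A.1, this decreases $\mathcal I$ by at least $\frac\tau2\int_Ee_T$. Minimality and (10) then give
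$$e_T\le\theta(\rho)/\rho+2\lambda_0\quad\text{a.e. on }\{\rho>a\}.$$
The map $e\mapsto-\log(1-(\rho-a)e)$ is nondecreasing and $M^2/m$-Lipschitz on $[0,1/\rho]$. Hence, with $C_0=M^2/m$,
$$-\log\big(1-(\rho-a)e_T\big)\le\kappa(\rho)+2C_0\lambda_0\quad\text{a.e. on }D^c. \tag{16}$$

*Step 2: the new minimizer is close to $\rho$.* Let $r'$ minimize $G'_\lambda$. Let $r$ be its extension to $D^c$ that equals $\rho$ on $A$. By (13), $G_\lambda(r)\le U_\lambda+CZ$.

We use Topkis's comparison argument [22]. Submodularity and the minimality of $\rho$ give $G_{\lambda-\eta}(r\vee\rho)\le G_{\lambda-\eta}(r)$. Therefore
$$U_\lambda\le G_\lambda(r\vee\rho)\le G_\lambda(r)-\eta\int(\rho-r)_+,$$
and so
$$\int(\rho-r)_+\le CZ/\eta. \tag{17}$$
Testing $G_{\lambda+\eta}$ at $r$ and $G_{\lambda-2\eta}$ at $\rho$ gives
$$\int r\le\frac{U_\lambda-U_{\lambda+\eta}+CZ}\eta,\qquad\int\rho\ge\frac{U_{\lambda-2\eta}-U_{\lambda-\eta}}\eta .$$
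Both difference quotients of $U$ tend to $-\partial_\lambda U_\lambda$ as $\eta\to0$. Combining this with (17),
$$\limsup_{p\to0}\mathbb E\|r-\rho\|_1=o_\eta(1), \tag{18}$$
where $o_\eta(1)$ tends to zero with $\eta$.

We will bound the terms on the right of
$$U'_\lambda-U_\lambda\ \ge\ G'_\lambda(r')-G_\lambda(r)\ \ge\ -\mathcal L+\int_{D^c\setminus A}(c_{t'}-c_t)(r)-\int_Ac_t(\rho), \tag{19}$$
where $\mathcal L=\mathcal I(s\oplus r)-\mathcal I(s\oplus a\oplus r')$ is the information lost on $A$.

*Step 3: the information lost.* For $\tau\in[0,1]$, put
$$h_\tau=(\rho-r)_++\tau(\rho-a)1_A .$$
The intermediate profile $s\oplus r-\tau(\rho-a)1_A$ is at least $T-h_\tau$, which is at least $m$. By Lemma A.1,
$$\mathcal L\le\frac12\int_0^1\int_A(\rho-a)\,e_{T-h_\tau}\,d\omega\,d\tau .$$
The profile $T$ does not depend on $p$ or $A$. Apply Lemma A.3 to it with some $\delta>0$. On $A$ we have $h_\tau=\tau(\rho-a)$, so
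$$\mathcal L\le-\frac12\int_A\log\big(1-(\rho-a)e_T\big)+M\Big(\int_Ag+\int_A\nu*h_1+C\|h_1\|_1^2\Big).$$

By (17), $\|h_1\|_1\le CZ/\eta$. Thus $\mathbb E\|h_1\|_1^2=o(p)$ and $\mathbb E\|h_1\|_2^2=O(p)$. Since the marks are independent,
$$\mathbb E\,(\nu*1_A)(\omega)^2\le p^2\nu(\Omega)^2+p\,\nu(\Omega)\max_{\text{cells }E}\nu(\omega-E).$$
This is $o(p)$ uniformly in $\omega$, because $\nu$ has no atoms and the cells shrink. By Cauchy–Schwarz,
$$\mathbb E\int_A\nu*h_1=\mathbb E\int h_1\,(\nu*1_A)=o(p).$$
Using (16), we conclude that
$$\mathbb E\mathcal L\le\frac p2\int_{D^c}\kappa(\rho)+p\,(C_0\lambda_0+M\delta)+o(p). \tag{20}$$

*Step 4: the fitting term compensates.* Use $\theta(r)$ as a competitor in the definition of $c_{t'}(r)$. By (14),
$$c_t(r)\le(1-p)\,c_{t'}(r)-\frac p2\kappa(r).$$
Hence $c_{t'}-c_t\ge p\,(c_t+\kappa/2)-O(p^2)$. By (18) and uniform continuity,
$$\mathbb E\int_{D^c\setminus A}(c_{t'}-c_t)(r)\ge p\int_{D^c}\Big(c_t(\rho)+\frac{\kappa(\rho)}2\Big)-p\,o_\eta(1)-o(p).$$
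Also $\mathbb E\int_Ac_t(\rho)=p\int_{D^c}c_t(\rho)$.

Insert these two relations and (20) into (19). The integrals of $c_t$ and $\kappa$ cancel, which leaves
$$\liminf_{p\to0}\frac{\mathbb EU'_\lambda-U_\lambda}p\ge-C_0\lambda_0-M\delta-o_\eta(1).$$
Let $\delta\to0$ and then $\eta\to0$. ∎

**Iterating the step.** The admissible size of $p$ depends on the state, so we use the ordering argument of [23]. Define
$$\Delta=\bar U-H+2C_0J\lambda_0\,t .$$
Call an extension a *successor* if it does not decrease $\Delta$. This relation is transitive. In one step, $t'-t\ge p/J$. By (15) and Lemma A.4, $\mathbb E\Delta'\ge\Delta$ for small $p$. So every state with $t<t_*$ has a successor with strictly larger $t$.

Start from $t=0$ and $D=\emptyset$. At stage $i$, choose a successor whose time is within $1/i$ of the supremum over all successors. The times and the sets increase to a limit state. By (13), this state is a successor of every state in the sequence.

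If its time were less than $t_*$, it would have a successor with larger time. That would contradict the choice at stage $i$ for large $i$. Hence its time is $t_*$.

At time $t_*$ we have $\mu^{t_*}=\delta_{a_J}$, so $\bar U\le\mathcal I(s\oplus a_J)=H$. Since $\Delta$ has not decreased, the initial state satisfies
$$\Phi-M\lambda_0\le\bar U\le H+2C_0J\lambda_0 .$$
Letting $\lambda_0\to0$ gives
$$\lim_{k\to\infty}\mathbb E\,\mathcal I(S^{k,0})\ge\Phi. \tag{21}$$

**Proof of Theorem 3.1.** Fix $k\ge k_0$. Bands whose representatives lie in the same level-$k$ cell have i.i.d. gains. By Lemma A.2, making these gains equal cannot increase $\mathbb E\,\mathcal I_n$.

The merged gains agree with a copy of $S^{k,0}$ outside $o(N)$ frequencies. That profile takes finitely many values, so (6) and Lemma A.1(d) give
$$\liminf_{n\to\infty}\mathbb E\,\mathcal I_n(S_n)\ge\mathbb E\,\mathcal I(S^{k,0}).$$
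Let $k\to\infty$ and use (21). Together with A.3, this proves the theorem. ∎

## B Theoretical Analysis of the Posterior

Changing $\sigma$ multiplies all gains by a common factor $\beta$. Let $\Phi_n(\beta,\varepsilon)=\mathbb E\,\mathcal I_n(\beta S_n)$, with auxiliary intensity $\varepsilon$. By Appendix A, it converges to the corresponding minimum $\Phi(\beta,\varepsilon)$.

These functions are concave in $\beta$ by I-MMSE. We exclude the countably many $\beta$ at which $\Phi(\cdot,0)$ is not differentiable, and rescale so that $\beta=1$. We will use a standard fact: if concave functions converge pointwise, their derivatives converge wherever the limit is differentiable.

### B.1 Characterization of the optimum

Let $r\le\bar r$ minimize $G$, for any $\varepsilon\ge0$. Then $r>0$ almost everywhere, since $c(\mu_\omega,0)=\infty$. If $r$ is bounded away from zero on a set $E$, Lemma A.1 gives
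$$\mathcal I(r\pm\tau1_E)-\mathcal I(r)\le\pm\frac\tau2\int_Ee_r$$
for small $\tau$. By minimality and (10),
$$e_r=\theta(r)/r\quad\text{a.e.} \tag{22}$$

Since $e_r\le f/(1+rf)<1/r$, we have $\theta(r)<1$. Where $\theta(r)=0$, we have $r=\bar r$. Elsewhere (9) holds, and with $K=1/e_r-r$ it reads $\mathbb E(K+S)^{-1}=(K+r)^{-1}$. Hence $\Psi(r)=r$. In both cases $\theta(r)$ determines $r$, because the left side of (9) is strictly increasing in $r$.

Now let $\varepsilon=0$. We have
$$\Phi(\beta,0)\le\mathcal I(r)+\int c(\mu_\omega,r/\beta),$$
with equality at $\beta=1$. So every minimizer satisfies $\int\theta(r)=2\,\partial_\beta\Phi(1,0)$.

If $r$ and $r'$ are minimizers, then so are $r\wedge r'$ and $r\vee r'$, by submodularity. Since $\theta$ is nonincreasing, this forces $\theta(r\wedge r')=\theta(r\vee r')$ almost everywhere. Hence $r=r'$, which proves Theorem 3.2(i).

### B.2 From posterior means to posterior laws

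**Lemma B.1.** *Let $u_i$ be random vectors in $\mathbb R^k$, bounded in $L^2$. Let $O_i$ be an observation and $O_i'$ a refinement of it. Let $\tilde u_i=u_i+\tau z$, where $\tau>0$ is fixed and $z$ is standard Gaussian and independent of $(u_i,O_i')$. Suppose that*
$$\mathbb E[u_i\mid\tilde u_i,O'_i]-\mathbb E[u_i\mid\tilde u_i,O_i]\to0$$
*in probability. Then the same holds with $u_i$ replaced by $\gamma(u_i)$, for every bounded continuous $\gamma$.*

*Proof.* Let $\pi_i$ and $\pi_i'$ be the laws of $u_i$ given $O_i$ and $O_i'$. The triples $(\pi_i,\pi'_i,\tilde u_i)$ are tight. Consider a subsequential limit $(\pi,\pi',\tilde u)$. Given $(\pi,\pi')$, the vector $\tilde u$ has law $\pi'*\mathcal N(0,\tau^2\mathrm{Id})$, which has a positive density.

The posterior expectations of $u$ and of $\gamma(u)$ are jointly continuous in the prior and the observation. So $\pi$ and $\pi'$ almost surely have the same posterior mean function.

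By Tweedie's formula, this function is the identity plus $\tau^2$ times the gradient of the log-density of the observation. The Gaussian convolutions of $\pi$ and $\pi'$ therefore coincide, and so $\pi=\pi'$. The claim follows by continuity. ∎

### B.3 Convergence of the patch posterior

Fix $W$ and $\gamma$, and let $H_2$ be the binary entropy. With $v$ uniform in $\Lambda$, define
$$A_n(\varepsilon)=\mathbb E\,H_2\big(\mathbb E[\gamma(x_{v+W})\mid y,B,w_\Lambda,v]\big),\qquad A(r,\varepsilon)=\mathbb E\,H_2\big(\mathbb E[\gamma(x_W)\mid y^r,w]\big).$$
We show that $A_n(0)\to A(r^\star,0)$, and then deduce Theorem 3.2(ii).

*Step 1: positive intensity.* The derivative of the information with respect to $\varepsilon$ is the information in one additional bit. Thus
$$\partial_\varepsilon\Phi_n(1,\varepsilon)=A_n(\varepsilon)-A_0,\qquad A_0=\mathbb EH_2(\gamma(x_W)).$$
This is nonincreasing in $\varepsilon$, so $\Phi_n(1,\cdot)$ is concave. The same computation applies to $I(x;y^r_\Lambda,w_\Lambda)$. With martingale convergence, it shows that $A(r,\varepsilon)-A_0$ is a supergradient of $\varepsilon\mapsto\mathcal I(r)$.

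Choose points $\varepsilon_i\downarrow0$ at which $\Phi(1,\cdot)$ is differentiable, and corresponding minimizers $r_i\le\bar r$. Then $A(r_i,\varepsilon_i)-A_0$ is a supergradient of $\Phi(1,\cdot)$ at $\varepsilon_i$, so it equals the derivative. Hence
$$\lim_{n\to\infty}A_n(\varepsilon_i)=A(r_i,\varepsilon_i). \tag{23}$$

*Step 2: few bits do not move the posterior means.* Consider deblurring first. For any $n_i\to\infty$, the functions $\Phi_{n_i}(\cdot,\varepsilon_i)$ and $\Phi_{n_i}(\cdot,0)$ differ by at most $\varepsilon_i\log2$. Both converge to $\Phi(\cdot,0)$, so their derivatives at $\beta=1$ have the same limit. By I-MMSE, along this sequence,
$$\frac1N\,\mathbb E\big\|\sqrt{S_n}\,\big(\mathbb E[x_\Lambda\mid y,B,w_\Lambda]-\mathbb E[x_\Lambda\mid y,B]\big)\big\|^2\to0 . \tag{24}$$

For denoising, let $G^i$ be the energy at intensity $\varepsilon_i$. Error spectra decrease with the intensity. By submodularity and Lemma A.1(b),
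$$G^{i+1}(r_i\wedge r_{i+1})-G^{i+1}(r_{i+1})\le G^{i+1}(r_i)-G^{i+1}(r_i\vee r_{i+1})\le G^i(r_i)-G^i(r_i\vee r_{i+1})\le0 .$$
So we may take the $r_i$ nonincreasing. By lower semicontinuity, their limit is a minimizer at $\varepsilon=0$. By B.1, it is $r^\star$.

By (22) and the continuity of $\theta$, the error spectra at $(r_i,\varepsilon_i)$ converge almost everywhere to the error spectrum at $(r^\star,0)$. They are dominated by $f$, so the mean squared errors converge. The observation $(y^{r_i},w)$ can be realized as a refinement of $y^{r^\star}$. Hence the posterior means converge in $L^2$.

*Step 3: few bits do not move the posterior laws.* Fix $\eta>0$, and write the deblurring observation as $y=\sqrt{S_n}\,x_\Lambda+z$. Let $\Pi$ be the filter $1\{S_n\ge\eta\}$, and let $u=(\Pi x)_{v+W}$. We ignore the $o(N)$ positions at which $v+W$ leaves $\Lambda$.

The vector $(S_n^{-1/2}\Pi y)_{v+W}$ equals $u$ plus Gaussian noise of covariance at most $\eta^{-1}\mathrm{Id}$. Add independent noise to obtain $\tilde u=u+\zeta$, where $\zeta$ has covariance exactly $\eta^{-1}\mathrm{Id}$. Let $O$ consist of $B$, $v$ and
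$$y-\eta\operatorname{Cov}(z,\zeta\mid B,v)\,\tilde u .$$
Then $\zeta$ is independent of $(x,O,w)$, and $(\tilde u,O)$ gives the same posterior as $(y,B,v)$. By (24), Lemma B.1 applies with $O'=(O,w_\Lambda)$.

It remains to compare $u$ with $x_{v+W}$. Let $f_n$ be the expected periodogram. Then
$$\mathbb E\|u-x_{v+W}\|^2\le|W|\operatorname{avg}\big(f_n\,\mathbb P(S_n<\eta)\big).$$
The $f_n$ are Fejér means of $f$, so they are uniformly integrable on the grids. Also,
$$\limsup_{n\to\infty}\operatorname{avg}\mathbb P(S_n<\eta)\le\int\mu_\omega([0,2\eta])\,d\omega ,$$
which tends to zero with $\eta$ because there is no atom at zero. Since $\gamma$ is Lipschitz, we obtain
$$A_{n_i}(\varepsilon_i)-A_{n_i}(0)\to0 .$$

The same argument, with $r^\star$ in place of $S_n$, gives $A(r_i,\varepsilon_i)\to A(r^\star,0)$. There we use that $\int_{\{r^\star<\eta\}}f\to0$ as $\eta\to0$. The sequence $n_i$ was arbitrary, so (23) yields
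$$A_n(0)\to A(r^\star,0). \tag{25}$$

*Step 4: identification of the limit.* Let $\pi_n$ and $\pi^\star$ be the two random measures in Theorem 3.2(ii). Let $\varphi$ be Lipschitz with $|\varphi|\le1$, and take $\gamma=\frac14+\tau\varphi$ with $|\tau|\le\frac18$. By (25),
$$\mathbb EH_2\big(\tfrac14+\tau\pi_n(\varphi)\big)\to\mathbb EH_2\big(\tfrac14+\tau\pi^\star(\varphi)\big).$$
Both sides are analytic and uniformly bounded on the complex disc $|\tau|\le\frac18$. By Vitali's theorem, their Taylor coefficients converge.

Since $H_2''(q)=-1/q-1/(1-q)$, no derivative of $H_2$ of order at least two vanishes at $\frac14$. Hence all moments of $\pi_n(\varphi)$ of order at least two converge to those of $\pi^\star(\varphi)$. The first moments are equal by stationarity.

Thus $\pi_n(\varphi)$ converges in law to $\pi^\star(\varphi)$ for every bounded Lipschitz $\varphi$. The $\pi_n$ are tight, because their mean measure is fixed. The Cramér–Wold theorem now gives Theorem 3.2(ii).

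### B.4 Convergence of the risk

For a law $\pi$ of a block $x_{\Lambda_L}$, let $V_L(\pi)$ be the smallest expected loss per pixel over the patches contained in that block. Under the hypotheses of (iii), $V_L$ is bounded and continuous.

Tile $\Lambda_n$ by translates of $\Lambda_L$, with a uniformly random offset. The patches not contained in a full tile form a fraction $O(1/L+L/n)$ of all patches. Once they are dropped, the minimization in (2) splits over the tiles. Applying (ii) with $W=\Lambda_L$ gives, as $n\to\infty$,
$$\mathcal E_n=\mathbb EV_L(\pi^\star)+O(1/L)+o(1).$$
The same tiling and martingale convergence give the same expansion for $\mathcal E^{\rm den}_n(r^\star)$. Since $L$ is arbitrary, both sequences converge and their limits agree. This proves Theorem 3.2(iii). ∎
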